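# Under-relaxed compositions of definable nonexpansive operators in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pierro's conjectures predict that a cyclic under-relaxed iteration selects a fixed point of the average operator when the relaxation parameter tends to $0$, either after the iteration has converged or while it runs. Both are false in general. We study them in finite-dimensional normed spaces, for nonexpansive operators which are semialgebraic or, more generally, definable in an o-minimal structure. We prove that the iteration converges for every sequence of parameters decreasing to $0$ if and only if the semigroups which arise on its various time scales have convergent orbits. In that case, the iterations issued from a given point all follow one curve, which ends at the limit of the cycles. The criterion is always met for polyhedral norms, so that both conjectures hold for definable operators in the supremum norm and in the $\ell^1$ norm. It can fail for polynomial operators in Euclidean space.

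## 1 Introduction

A fixed point of an average of nonexpansive operators is often sought by applying the operators one at a time, in cyclic order and with a small relaxation parameter. Row-action methods do this with Euclidean projections, and incremental dynamic programming does it with operators which are nonexpansive for the supremum norm. When the average has many fixed points, it is not clear that the procedure selects one of them. We study this question in the following setting.

**Assumption 1.1.** $X$ is $\mathbb R^n$ equipped with a norm $\|\cdot\|$, $D\subset X$ is nonempty, closed, and convex, and $T_1,\ldots,T_m\colon D\to D$ are nonexpansive. The norm, the set $D$, and the operators are definable in a fixed o-minimal structure on the real field. We set
$$
T=\frac1m\sum_{i=1}^mT_i,\qquad R_\varepsilon=\big(\mathrm{Id}+\varepsilon(T_m-\mathrm{Id})\big)\circ\cdots\circ\big(\mathrm{Id}+\varepsilon(T_1-\mathrm{Id})\big),\tag{1.1}
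$$
and we suppose that
$$
(\exists\,\eta_0\in\,]0,1])(\exists\,\beta>0)(\forall\varepsilon\in\,]0,\eta_0[)\quad \operatorname{Fix}R_\varepsilon\cap B(0;\beta)\neq\varnothing.\tag{1.2}
$$

Definability covers semialgebraic data, as well as data built from them with exponentials and logarithms. Condition (1.2) is taken from [2]. It holds when $D$ is bounded, and it is necessary for property (C1) below.

The operator $R_\varepsilon$ is a strict convex combination of $\mathrm{Id}$ and a nonexpansive self-map of $D$, so its iterates converge by Ishikawa's theorem [15]. The parameter can be sent to $0$ in two ways, and each leads to a convergence property.

- **(C1)** For every $y\in D$, the point $\lim_kR_\varepsilon^ky$ converges, as $\varepsilon\to0$, to a point of $\operatorname{Fix}T$.
- **(C2)** For every $x_0\in D$ and every nonincreasing sequence $\varepsilon_k\to0$ in $]0,\eta_0[$ with $\sum_k\varepsilon_k=+\infty$, the sequence $x_{k+1}=R_{\varepsilon_k}x_k$ converges to a point of $\operatorname{Fix}T$.

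For projections in Hilbert space, both properties were conjectured by De Pierro [13], following work on affine constraints [8]; we consider only nonincreasing parameters in (C2). Bauschke and Edwards [4] proved (C1) for translates of regular subspaces. Baillon, Combettes, and Cominetti [2] extended the question to nonexpansive operators and compared the iterates with the semigroup generated by $\mathrm{Id}-T$. In Euclidean space they obtained (C1) when $\operatorname{Fix}T$ is a singleton, and when every point of $\operatorname{Fix}T$ is a limit of fixed points of $R_\varepsilon$. They also showed that this stability condition can fail for semialgebraic data. Cominetti, Roshchina, and Williamson [10] then disproved both conjectures, using a convex body with infinitely many facets.

The comparison in [2] describes the first $O(1/\varepsilon)$ sweeps. Afterwards the iterates may drift along $\operatorname{Fix}T$ on slower time scales, each of which has its own limit semigroup. We construct these semigroups in Section 2, for an arbitrary definable family of nonexpansive operators.

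Our main result, Theorem 3.6, states that the convergence of their orbits is necessary and sufficient for the convergence of all iterations with parameters decreasing to $0$. It also provides a curve which these iterations follow, whatever the rate at which the parameters decrease. For semialgebraic data, Theorem 3.8 identifies the end point of this curve through finitely many semigroups.

In Section 4 we deduce that, under Assumption 1.1, (C2) implies (C1), and that both hold with no further hypothesis when the norm is polyhedral, or strictly convex without Euclidean planes. We also show that (C2) can fail for polynomial operators in Euclidean $\mathbb R^3$.

Hierarchies of time scales and monotone cooling schedules are classical for finite Markov chains [9, 22], which are linear $\ell^1$-nonexpansive systems. Gradient systems with a vanishing parameter are studied in [1, 3]. The idea of controlling the iterates of a nonexpansive operator by the variation of its resolvent path is due to Neyman [21], and it was combined with o-minimality by Bolte, Gaubert, and Vigeral [5]. These two works concern the linear growth rate of the iterates of a single operator. Here we use a local form of the idea, uniformly in a parameter, to locate bounded iterates.

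**Notation.** $B(x;\rho)$ is the closed ball with center $x$ and radius $\rho$, $d_C$ is the distance to a set $C$, and $\operatorname{Var}$ denotes total variation. A norm is polyhedral if its unit ball is a polytope. A Euclidean plane in $X$ is a two-dimensional subspace on which the norm derives from a scalar product.

## 2 Limit semigroups of definable families of operators

We use the following properties of o-minimal structures [14].

- **(O1)** Objects obtained from definable ones by first-order formulas, such as suprema, pointwise limits, and derivatives, are definable. Definable set-valued maps have definable selections.
- **(O2)** Each member of a definable family of real functions of one variable is $C^1$ and monotone between consecutive points of a finite set, whose cardinality is bounded over the family. Hence bounded definable functions have one-sided limits, and uniformly bounded definable families have uniformly bounded variation.
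- **(O3)** The domain of a definable map has a finite decomposition into cells on which the map is $C^2$. It can be chosen compatible with finitely many given definable sets.

The special form (1.1) is not needed until Section 4. Until then we work under a weaker assumption.

**Assumption 2.1.** $X$ and $D$ are as in Assumption 1.1, and $(R_\varepsilon)_{\varepsilon\in]0,\eta_0[}$ is a family of nonexpansive self-maps of $D$ such that $(\varepsilon,x)\mapsto R_\varepsilon x$ is definable and (1.2) holds. The iterates of $R_0=\lim_{\varepsilon\to0}R_\varepsilon$ converge pointwise on $D$.

To see that $R_0$ exists, choose a bounded definable curve $z_\varepsilon\in\operatorname{Fix}R_\varepsilon$; we denote its limit by $z_0$ throughout. Since $\|R_\varepsilon x-z_\varepsilon\|\le\|x-z_\varepsilon\|$, (O2) shows that $R_\varepsilon$ converges pointwise, hence uniformly on bounded sets. In (1.1), $R_0=\mathrm{Id}$. We set
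$$
F=\big\{x\in D\ \big|\ \lim_{\varepsilon\to0}d_{\operatorname{Fix}R_\varepsilon}(x)=0\big\}.
$$
By (O1), each point of $F$ is the limit of a bounded definable curve $q_\varepsilon\in\operatorname{Fix}R_\varepsilon$.

A *schedule* is a nonincreasing sequence $(\varepsilon_k)_{k\in\mathbb N}$ in $]0,\eta_0[$. It may be constant, and it need not come from a definable function. It generates the process
$$
x_0\in D,\qquad x_{k+1}=R_{\varepsilon_k}x_k.\tag{2.1}
$$
For a curve $(q_\varepsilon)$ as above, nonexpansiveness gives
$$
(\forall k\ge l)\quad\|x_k-q_{\varepsilon_k}\|\le\|x_l-q_{\varepsilon_l}\|+\operatorname{Var}\big(q;\,]0,\varepsilon_l]\big).\tag{2.2}
$$
The last term is finite and tends to $0$ with $\varepsilon_l$. In particular, $(x_k)$ is bounded.

For $\lambda>0$ and $x\in D$, let $J^\varepsilon_\lambda x$ be the unique $p\in D$ such that $p+\lambda(p-R_\varepsilon p)=x$. The resolvent $J_\lambda^\varepsilon$ is nonexpansive and has the same fixed points as $R_\varepsilon$. It satisfies the standard estimates
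$$
\|J^\varepsilon_\lambda x-x\|\le\lambda\|x-R_\varepsilon x\|,\tag{2.3}
$$
$$
\|J^\varepsilon_\mu J^\varepsilon_\lambda x-J^\varepsilon_\lambda x\|\le\frac\mu\lambda\|x-J^\varepsilon_\lambda x\|,\tag{2.4}
$$
$$
\|J^\varepsilon_\lambda x-J^\varepsilon_\mu x\|\le\Big(1-\frac\mu\lambda\Big)\|x-J^\varepsilon_\lambda x\|\qquad(\mu\le\lambda).\tag{2.5}
$$

**Definition 2.2.** A *scale* is a positive definable function $\tau$ such that $\tau(\varepsilon)\to+\infty$ as $\varepsilon\to0$. Its *limit resolvents* and its *limit operator* $A$ are given by
$$
G_tx=\lim_{\varepsilon\to0}J^\varepsilon_{t\tau(\varepsilon)}x,\qquad\operatorname{gra}A=\Big\{\Big(G_tx,\frac{x-G_tx}{t}\Big)\ \Big|\ x\in D,\ t>0\Big\}.
$$

These limits exist by (O2) and are definable in $(t,x)$. The maps $G_t$ fix $z_0$ and inherit (2.4) and (2.5). Each point of $\operatorname{gra}A$ is a limit of points of the graphs of the accretive operators $\tau(\varepsilon)(\mathrm{Id}-R_\varepsilon)$. Thus $A$ is accretive, $\overline{\operatorname{dom}}A\subset D\subset\operatorname{ran}(\mathrm{Id}+tA)$, and $G_t=(\mathrm{Id}+tA)^{-1}$ on $D$.

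By the Crandall–Liggett theorem [11, 20], $S(t)x=\lim_lG_{t/l}^lx$ defines a continuous semigroup of nonexpansive self-maps of $\overline{\operatorname{dom}}A$. We call it the *limit semigroup* of the scale $\tau$. On $\overline{\operatorname{dom}}A$ we have $G_tx\to x$ as $t\to0$. The stationary points of $S$ are the zeros of $A$, that is, the fixed points of each $G_t$. Since $z_0$ is one of them, all orbits are bounded. Finally, Kobayashi's inequality [16] gives, for $u\in Az$,
$$
\|G_{t_l}\cdots G_{t_1}z-S(t)z\|\le\|u\|\Big(\big(t-\textstyle\sum_it_i\big)^2+\sum_it_i^2\Big)^{1/2}.\tag{2.6}
$$

The next lemma is a form of the product formula of Brézis and Pazy [6].

**Lemma 2.3.** *Let $\tau$ be a scale, let $z\in\overline{\operatorname{dom}}A$, and let $k(\varepsilon)\in\mathbb N$ satisfy $k(\varepsilon)/\tau(\varepsilon)\to t\in[0,+\infty[$. Then $R_\varepsilon^{k(\varepsilon)}z\to S(t)z$ as $\varepsilon\to0$.*

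*Proof.* By nonexpansiveness we may suppose that $z\in\operatorname{dom}A$. There are then $p_\varepsilon\to z$ and $L$ such that $\tau(\varepsilon)\|p_\varepsilon-R_\varepsilon p_\varepsilon\|\le L$, which settles the case $t=0$. Let $t>0$, and let $S_\varepsilon$ be the semigroup generated by $\mathrm{Id}-R_\varepsilon$. The Chernoff estimate $\|R_\varepsilon^kp-S_\varepsilon(k)p\|\le\sqrt k\,\|p-R_\varepsilon p\|$ (see [6, 20]) and (2.6), applied to $\mathrm{Id}-R_\varepsilon$ with $l$ steps of length $t\tau(\varepsilon)/l$, yield
$$
\limsup_{\varepsilon\to0}\|R_\varepsilon^{k(\varepsilon)}z-G_{t/l}^lz\|\le Lt/\sqrt l.
$$
Let $l\to+\infty$. ∎

The property on which our results depend is
$$
\text{for every scale, every orbit of the limit semigroup converges as }t\to+\infty.\tag{2.7}
$$
In many spaces it is automatic. For polyhedral norms we use a theorem originating with Akcoglu and Krengel and with Weller [19, Chapter 4]:

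**(P)** If the norm is polyhedral, there is an integer $p\ge1$ such that $(N^{pk}x)_{k\in\mathbb N}$ converges whenever $N$ is a nonexpansive self-map of a closed subset of $X$ and the orbit of $x$ is bounded.

**Proposition 2.4.** *Under Assumption 2.1, each of the following conditions implies (2.7).*

1. *The norm is polyhedral.*
2. *The norm is strictly convex and $X$ contains no Euclidean plane.*
3. *The norm is Euclidean, $D=X$, and each $\mathrm{Id}-R_\varepsilon$ is the gradient of a convex function.*

*Proof.* It suffices to show that an orbit $S(\cdot)y$ has a stationary cluster point.

1\. By (P), $S(pk)y$ converges to a point $z$ with $S(p)z=z$. By (P) again, $S(pk\sqrt2)z$ converges. Its cluster points fill the closed curve $S([0,p])z$, so $z$ is stationary.

2\. The argument is in the spirit of [18]. The map $\lim_{t\to0}G_t$ is a nonexpansive retraction of $D$ onto $\overline{\operatorname{dom}}A$, so this set is convex by strict convexity. Let $K$ be its intersection with a ball centered at $z_0$ which contains $y$, and set $\Omega=\bigcap_tS(t)K$.

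Choose $t_l$ with $t_{l+1}-t_l\to+\infty$ such that $S(t_l)$ converges uniformly on $K$ to a map $E'$, and let $E$ be a uniform cluster point of $S(t_{l+1}-t_l)$. Both maps have range $\Omega$, and $EE'=E'$. Hence $\Omega=\operatorname{Fix}E$ is convex. For $x,x'\in\Omega$,
$$
\|x-x'\|=\|Ex-Ex'\|\le\|S(t)x-S(t)x'\|.
$$
Thus $S(t)$ is isometric on $\Omega$, and it is affine there by strict convexity. Taking $z_0$ as the origin, $S(t)|_\Omega$ extends to a linear isometry $e^{tW}$ of $\operatorname{span}\Omega$.

If $W\ne0$, then $W$ has a nonzero imaginary eigenvalue. This gives an invariant plane on which the maps $e^{tW}$ are, in a suitable basis, all the rotations. Such a plane is Euclidean. Hence $W=0$, and $Ey$ is stationary.

3\. The operator $A$ is cyclically monotone, and it is maximal by Minty's theorem. It is therefore the subdifferential of a convex function minimized at $z_0$, and its orbits converge by [7]. ∎

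Condition 2 holds for $\ell^p$ norms when $p\in\,]1,+\infty[$ is not an even integer. Indeed, $\sum_i|a_i\cos t+b_i\sin t|^p$ is not $C^\infty$ at a zero of one of its nontrivial terms, so it cannot be a positive constant.

## 3 Convergence of iterations with monotone parameters

Assumption 2.1 is in force in this section. We first give a test for a curve to be followed by all the processes (2.1). We then build such a curve from short arcs of limit resolvents.

### 3.1 Tracking of definable curves

**Definition 3.1.** Let $c\colon[a,b]\to D$ be continuous. Its *tracking error* $\Delta(c)$ is the infimum of the numbers $\delta>0$ for which there is $\eta>0$ with the following property. For every schedule in $]0,\eta]$ and every $x_0\in D$, there exist $N\in\mathbb N\cup\{+\infty\}$ and $a=s_0\le s_1\le\cdots\le b$ such that (2.1) satisfies
$$
\|x_k-c(s)\|\le\|x_0-c(a)\|+\delta\quad\text{for all integers }k\le N\text{ and all }s\in[s_k,s_{k+1}],
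$$
where $s_{N+1}=b$ if $N$ is finite, and $N$ is finite if the schedule is constant.

The case $N=+\infty$ allows a rapidly decreasing schedule to stop partway along the curve. The number $\Delta(c)$ is invariant under increasing changes of parameter, and
$$
\Delta(c)\le\operatorname{diam}c([a,b]),\qquad\Delta(c)\le\Delta(\tilde c)+2\sup\|c-\tilde c\|,\qquad\Delta(c_1*c_2)\le\Delta(c_1)+\Delta(c_2),\tag{3.1}
$$
where $*$ denotes concatenation. For the first inequality take $N=0$. The second is the triangle inequality. For the third, restart from $x_N$ with the tail of the schedule.

For $x\in D$, let $V(x)$ be the set of all $v\in X$ such that
$$
\inf_{p\in D,\ h>0}\Big(\|p-x\|+\Big\|\frac{R_\varepsilon p-p}{h}-v\Big\|+h\Big)\to0\quad\text{as }\varepsilon\to0.\tag{3.2}
$$
This set is stable under multiplication by positive numbers. It records the directions of motion near $x$, regardless of speed. Taking $p=J^\varepsilon_{t\tau(\varepsilon)}x$ and $h=1/(t\tau(\varepsilon))$, we see that the limit resolvents of every scale satisfy
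$$
G_tx-x\in V(G_tx).\tag{3.3}
$$

**Lemma 3.2.** *Let $c\colon[a,b]\to D$ be definable and Lipschitz, and let $v\colon\,]a,b[\,\to X$ be definable and bounded, with $v(s)\in V(c(s))$ for every $s$. Then*
$$
\Delta(c)\le\int_a^b\|c'(s)-v(s)\|\,ds.
$$

*Proof.* Choose definable maps $p(\varepsilon,s)$ and $h(\varepsilon,s)$ which realize, within $\varepsilon$, the infimum in (3.2) for $(c(s),v(s))$. Write
$$
p=c(s)+e(\varepsilon,s),\qquad R_\varepsilon p-p=h(\varepsilon,s)\big(v(s)+w(\varepsilon,s)\big).
$$
Then $e$, $w$, and $h$ tend to $0$ as $\varepsilon\to0$, for each $s$.

Let $g$ be a coordinate of one of these maps. By (O3), after finitely many points are removed from $]a,b[$, each remaining interval carries a positive continuous function $\xi$ such that, on $\{0<\varepsilon<\xi(s)\}$, $g$ is $C^2$ and both $\partial_\varepsilon g$ and $\partial_s^2g$ have constant sign. On compact subintervals, $g(\varepsilon,\cdot)$ is thus convex or concave for small $\varepsilon$. Its pointwise convergence to $0$ therefore implies that $g$ and $\partial_sg$ tend to $0$ locally uniformly.

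Add $a$, $b$, and the discontinuities of $v$ to the removed points. By (3.1), small neighborhoods of these points contribute arbitrarily little to $\Delta(c)$. We may thus suppose that $[a,b]$ contains none of them.

Fix $\theta>0$. Choose $\eta$ such that, on $]0,\eta]\times[a,b]$:

- $h$ is continuous, $h\le\theta$, and $\|w\|\le\theta$;
- each coordinate $g$ of $e$ satisfies $|g|\le\theta$ and $|\partial_sg|\le\theta$, and $\partial_\varepsilon g$ has constant sign;
- $v$ oscillates by at most $\theta$ on intervals of length $\sup h$.

Given a schedule in $]0,\eta]$, set $s_0=a$ and $s_{k+1}=\min\{s_k+h(\varepsilon_k,s_k),b\}$. Let $N$ be the first index with $s_{N+1}=b$, or $+\infty$ if there is none. It is finite for a constant schedule, since $h(\varepsilon,\cdot)$ has a positive minimum. Denote by $p_k,e_k,w_k$ the values at $(\varepsilon_k,s_k)$. For $k<N$,
$$
R_{\varepsilon_k}p_k-p_{k+1}=e_k-e_{k+1}+\int_{s_k}^{s_{k+1}}\big(v(s_k)+w_k-c'(s)\big)\,ds.\tag{3.4}
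$$

For a coordinate $g$ of $e$, split its $k$th increment as
$$
\big[g(\varepsilon_{k+1},s_{k+1})-g(\varepsilon_k,s_{k+1})\big]+\big[g(\varepsilon_k,s_{k+1})-g(\varepsilon_k,s_k)\big].
$$
The absolute values of the second brackets sum to at most $\theta(b-a)$. The first brackets all have the same sign, because the schedule is monotone. By telescoping, their absolute values sum to at most $2\theta+\theta(b-a)$. Hence $\sum_{k<N}\|e_{k+1}-e_k\|=O(\theta)$, with a constant independent of the schedule.

Since $\|x_{k+1}-p_{k+1}\|\le\|x_k-p_k\|+\|R_{\varepsilon_k}p_k-p_{k+1}\|$, (3.4) yields
$$
(\forall k\le N)\quad\|x_k-p_k\|\le\|x_0-p_0\|+\int_a^b\|c'-v\|+O(\theta).
$$
Finally, $\|p_k-c(s)\|=O(\theta)$ for $s\in[s_k,s_{k+1}]$. Let $\theta\to0$. ∎

By (3.3), the chords of a resolvent curve belong to $V$, whereas Lemma 3.2 concerns tangents. Definability forces chords and tangents to be close on an initial interval whose length is bounded below.

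**Lemma 3.3.** *Consider a definable family of $L$-Lipschitz curves $c\colon[0,\ell_c]\to D$ such that $c(t)-c(0)\in V(c(t))$ for $0<t<\ell_c$. There is a constant $\kappa$ such that, for every integer $M\ge2$ and every curve of the family with $\ell_c\ge1/M$,*
$$
(\exists\,\ell\in[M^{-M},M^{-1}])\quad\Delta(c|_{[0,\ell]})\le\kappa\ell/M.
$$

*Proof.* Set $v(t)=(c(t)-c(0))/t$. Then $v(t)\in V(c(t))$, $\|v\|\le L$, and $c'(t)-v(t)=tv'(t)$ outside a finite set. By (O2), $\int\|v'\|\le\kappa/2$ for a constant $\kappa$ common to the family. Therefore some $\ell\in\{M^{-1},\ldots,M^{-M}\}$ satisfies $\int_{\ell/M}^\ell\|v'\|\le\kappa/(2M)$. Lemma 3.2 gives
$$
\Delta(c|_{[0,\ell]})\le\int_0^\ell t\|v'(t)\|\,dt\le\frac\ell M\cdot\frac\kappa2+\ell\cdot\frac{\kappa}{2M}.\qquad∎
$$

### 3.2 The path of limit resolvents

We now arrange the time scales along a single Lipschitz path. The proof of the next lemma follows the selection argument of Kurdyka [17]; see also [12].

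**Lemma 3.4.** *Let $C\subset X$ be nonempty, compact, convex, and definable. Let $(f_q)$ be a uniformly bounded definable family of continuous maps $[1,+\infty[\,\times C\to X$ which are nonexpansive in the second variable. There exist $L$ and a definable family of increasing homeomorphisms $\lambda_q\colon[0,1[\,\to[1,+\infty[$ such that $s\mapsto f_q(\lambda_q(s),x)$ is $L$-Lipschitz for all $q$ and $x$.*

*Proof.* We work in the affine hull of $C$ and omit $q$; all choices are definable jointly in $q$. Let $U$ be the set of points of $]1,+\infty[\,\times\operatorname{ri}C$ near which $f$ is $C^1$. By (O3), its complement has lower dimension. Hence the section $U_\lambda$ is nonempty for all but finitely many $\lambda$. Likewise, for $x$ in a dense subset of $C$, we have $(\lambda,x)\in U$ for all but finitely many $\lambda$. Set $\omega(\lambda)=\sup_{x\in U_\lambda}\|\partial_\lambda f(\lambda,x)\|$. By integration and density,
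$$
(\forall x\in C)(\forall\lambda\le\lambda')\quad\|f(\lambda',x)-f(\lambda,x)\|\le\int_\lambda^{\lambda'}\omega.\tag{3.5}
$$

For $H>0$, select $\xi(\lambda)\in U_\lambda$ with $\|\partial_\lambda f(\lambda,\xi(\lambda))\|\ge\frac12\min\{\omega(\lambda),H\}$, and set $g(\lambda)=(\xi(\lambda),f(\lambda,\xi(\lambda)))$. The chain rule and nonexpansiveness give, outside a finite set,
$$
\min\{\omega(\lambda),H\}\le\kappa\|g'(\lambda)\|_1,
$$
where $\kappa$ depends only on the norm. By (O2), $\int\|g'\|_1$ is bounded independently of $q$ and $H$. Thus $\omega$ is integrable and, being definable, it is finite outside a finite set. We may therefore repeat the selection with $H=+\infty$.

For this selection, set $\psi(\lambda)=1-1/\lambda+\int_1^\lambda\|g'\|_1$. By (O2), the integral is a sum of a bounded number of differences of one-sided limits of coordinates of $g$. Hence $\psi$ is definable in $(q,\lambda)$ and uniformly bounded. It is also continuous and strictly increasing. In view of (3.5), we may take for $\lambda_q$ the inverse of $\psi/\psi(+\infty)$. ∎

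**Proposition 3.5.** *Let $\rho>0$ and $C=D\cap B(z_0;\rho)$. There is a definable family $(j_s)_{s\in[0,1]}$ of nonexpansive self-maps of $C$, uniformly Lipschitz in $s$, such that the sets*
$$
K_s=\operatorname{Fix}j_s,\qquad\Sigma=\{s\in[0,1]\mid j_s\circ j_s=j_s\}
$$
*have the following properties.*

1. *For $s<1$ and $x\in C$, $j_sx-x\in V(j_sx)$.*
2. *If $s\le s'$, then $K_{s'}\subset K_s$.*
3. *$\{0,1\}\subset\Sigma$, $K_0=C\cap\operatorname{Fix}R_0$, and $K_1\subset F$.*
4. *For each component $]a,b[$ of $[0,1]\smallsetminus\Sigma$, there is a scale whose limit operator satisfies $K_a\subset\overline{\operatorname{dom}}A$ and $C\cap A^{-1}0\subset K_b$.*

*Proof.* Consider the scale $\tau_0(\varepsilon)=(\varepsilon+\max_{x\in C}\|R_\varepsilon x-R_0x\|)^{-1/2}$. Apply Lemma 3.4 to $f_\varepsilon(\lambda,x)=J^\varepsilon_{\lambda\tau_0(\varepsilon)}x$, and set
$$
\tau_s(\varepsilon)=\lambda_\varepsilon(s)\tau_0(\varepsilon),\qquad j_s^\varepsilon=J^\varepsilon_{\tau_s(\varepsilon)}|_C\qquad(0\le s<1).
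$$
Extend $j_s^\varepsilon$ to $s=1$ by Lipschitz continuity; then $j_1^\varepsilon(C)\subset\operatorname{Fix}R_\varepsilon$. By (O2) and equicontinuity, $j_s^\varepsilon x$ converges uniformly in $(s,x)$ to a definable limit $j_sx$. Each $j_s$ fixes $z_0$, and so it maps $C$ into itself.

Property 1 is (3.3) for the scale $\tau_s$. Property 2 follows from (2.5), which gives $\|x-j_sx\|\le2\|x-j_{s'}x\|$.

The range of $j_1$ lies in $C\cap F$, and every $j_s$ fixes $C\cap F$ pointwise. Hence $1\in\Sigma$ and $K_1\subset F$. Since $\tau_s\to+\infty$, the range of $j_s$ lies in $C\cap\operatorname{Fix}R_0$. If $\tau_s/\tau_0$ is bounded near $0$, then (2.3) shows that $j_s$ fixes this set pointwise, so that $s\in\Sigma$. Taking $s=0$ completes the proof of 3.

To prove 4, fix $s\in\,]a,b[$ and consider the scale $\tau_s$. By the preceding observation and (O2), $\tau_s/\tau_0\to+\infty$. For each $t>0$ we can thus define
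$$
\varphi(t)=\lim_{\varepsilon\to0}\lambda_\varepsilon^{-1}\big(t\lambda_\varepsilon(s)\big).
$$
This function is nondecreasing, $\varphi(1)=s$, and $G_t=j_{\varphi(t)}$ on $C$. Set $a'=\varphi(0+)$ and $b'=\varphi(+\infty)$. By (2.4),
$$
(\forall x\in C)\quad\|G_tG_{t'}x-G_{t'}x\|\le2\rho\,t/t'.
$$
Letting $t\to0$ and then $t'\to0$ shows that $a'\in\Sigma$. Letting $t'\to+\infty$ and then $t\to+\infty$ shows that $b'\in\Sigma$. Since $a'\le s\le b'$, it follows that $a'\le a$ and $b\le b'$.

If $z\in K_a\subset K_{a'}$, then $z=\lim_{t\to0}G_tz\in\overline{\operatorname{dom}}A$. If $z\in C\cap A^{-1}0$, then $G_tz=z$ for all $t$, so that $z\in K_{b'}\subset K_b$. ∎

### 3.3 A necessary and sufficient condition for convergence

**Theorem 3.6.** *Under Assumption 2.1, the following statements are equivalent.*

1. *Every orbit of every limit semigroup converges.*
2. *For every $y\in\operatorname{Fix}R_0$, there is a continuous curve $\gamma\colon[0,1]\to D$ from $y$ to a point of $F$ with the following property. For each $\delta>0$ there is $\eta>0$ such that, for every schedule in $]0,\eta]$ and every $x_0\in D$, there exist $0=s_0\le s_1\le\cdots\le1$ satisfying*
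$$
(\forall k\in\mathbb N)(\forall s\in[s_k,s_{k+1}])\quad\|x_k-\gamma(s)\|\le\|x_0-y\|+\delta,\tag{3.6}
$$
*with $s_k=1$ for large $k$ if the schedule is constant.*
3. *The process (2.1) converges for every $x_0\in D$ and every schedule tending to $0$.*

*When they hold, there is a nonexpansive retraction $Q$ of $D$ onto $F$ such that*
$$
(\forall y\in D)\quad\lim_{\varepsilon\to0}\ \limsup_{k\to+\infty}\|R_\varepsilon^ky-Qy\|=0.\tag{3.7}
$$

*Proof.* 1⇒2. Apply Proposition 3.5 with a set $C$ containing $y$. The set $\Sigma$ is closed and definable. Hence $[0,1]$ is the union of finitely many consecutive intervals $[a,b]$, each of which is either contained in $\Sigma$ or is the closure of a component of its complement. We claim that, in both cases, every $z\in K_a$ is joined to $K_b$ by a curve with tracking error $0$.

*Case $[a,b]\subset\Sigma$.* Lemma 3.3 applies to the family of curves
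$$
[0,b-s]\ni t\mapsto j_{s+t}x,\qquad s\in[a,b],\quad x\in K_s.
$$
Let $L$ be their Lipschitz constant. Such a curve starts at $x$, and its value at time $t$ lies in $K_{s+t}$ because $j_{s+t}$ is idempotent.

Fix $M$ and start from $(s,x)=(a,z)$. Follow the curve for the time $\ell$ given by Lemma 3.3, replace $(s,x)$ by $(s+\ell,j_{s+\ell}x)$, and repeat. Since $\ell\ge M^{-M}$, we have $b-s<1/M$ after finitely many steps, and we then follow the last curve to its end. This produces an $L$-Lipschitz curve $c_M\colon[a,b]\to C$ from $z$ to $K_b$. By (3.1),
$$
\Delta(c_M)\le(\kappa+L)/M.
$$
A subsequence of $(c_M)$ converges uniformly, and its limit has tracking error $0$ by (3.1).

*Case $]a,b[\,\cap\,\Sigma=\varnothing$.* Take the scale given by property 4 of Proposition 3.5. By hypothesis, $S(t)z$ converges. Its limit is stationary and lies in $C$, hence in $K_b$. We regard the orbit as a curve on $[0,+\infty]$ and show that its tracking error is $0$.

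Since $G_tz\to z$ as $t\to0$, (3.1) allows us to replace $z$ by a point of $C\cap\operatorname{dom}A$. Let $u\in Az$ and $L=\|u\|$. The definable set
$$
Z=\{x\in C\mid(\forall t>0)\ \|x-G_tx\|\le Lt\}
$$
contains $z$, and it is invariant under every $G_t$ by (2.4). With the convention $G_0=\mathrm{Id}$, the curves $[0,1]\ni t\mapsto G_tx$, for $x\in Z$, are $L$-Lipschitz by (2.5). In view of (3.3), Lemma 3.3 applies to them.

Fix $\bar t>0$ and $M$. Concatenating the arcs given by the lemma, we obtain a curve $c_M$ issued from $z$ and defined on $[0,t_M]$, where $\bar t\le t_M\le\bar t+1$, with $\Delta(c_M)\le\kappa(\bar t+1)/M$. Each point $c_M(t)$ is obtained from $z$ by resolvent steps of length at most $1/M$ and of total length $t$. So (2.6) gives $\|c_M(t)-S(t)z\|\le L\sqrt{(\bar t+1)/M}$. By (3.1),
$$
\Delta(S(\cdot)z)\le\frac{\kappa(\bar t+1)}M+2L\sqrt{\frac{\bar t+1}M}+\operatorname{diam}\{S(t)z\mid t\ge\bar t\}.
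$$
Letting $M\to+\infty$ and then $\bar t\to+\infty$ proves the claim.

By concatenation, we obtain a curve $\gamma$ from $y\in K_0$ to a point of $K_1\subset F$ with $\Delta(\gamma)=0$. This gives (3.6) up to the index $N$ of Definition 3.1. If $N$ is finite, set $s_k=1$ for $k>N$, and choose a bounded definable curve of fixed points $q_\varepsilon\to\gamma(1)$. By (2.2),
$$
(\forall k\ge N)\quad\|x_k-\gamma(1)\|\le\|x_N-\gamma(1)\|+3\operatorname{Var}\big(q;\,]0,\eta]\big).
$$
The last term tends to $0$ with $\eta$, which proves 2.

2⇒3. The sequence $(x_k)$ is bounded, and its set of cluster points is closed and invariant under $R_0$. Since the iterates of $R_0$ converge, this set contains a point $y\in\operatorname{Fix}R_0$. Given $\delta>0$, take $\gamma$ and $\eta$ as in 2, and choose $l$ such that $\varepsilon_l\le\eta$ and $\|x_l-y\|\le\delta$. Then $\|x_{l+k}-\gamma(s_k)\|\le2\delta$ for all $k$, where $(s_k)$ is monotone. Since $\gamma(s_k)$ converges, the set of cluster points of $(x_k)$ has diameter at most $4\delta$. It is therefore a singleton.

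3⇒1. Suppose that, for some scale $\tau$, an orbit $S(\cdot)z$ does not converge. It then has two distinct cluster points. So there are $\delta>0$ and $0=t_0<t_1<\cdots$ such that $\|S(t_{i+1})z-S(t_i)z\|\ge3\delta$ for $i\ge1$. By Lemma 2.3, we can choose $\mu_i\downarrow0$ such that, with $k_i=\lceil(t_{i+1}-t_i)\tau(\mu_i)\rceil$,
$$
\|R_{\mu_i}^{k_i}S(t_i)z-S(t_{i+1})z\|\le2^{-i-1}\delta.
$$
Take $x_0=z$ and the schedule which repeats each $\mu_i$ exactly $k_i$ times. By nonexpansiveness, $\|x_{k_0+\cdots+k_{i-1}}-S(t_i)z\|\le\delta$ for all $i$. Thus $(x_k)$ does not converge.

Finally, suppose that 2 holds. Let $y\in D$, let $\gamma$ be a curve associated with $y'=\lim_lR_0^ly$, and set $Qy=\gamma(1)\in F$. Given $\delta>0$, there is $l$ such that $\|R_\varepsilon^ly-y'\|\le\delta$ for all small $\varepsilon$. Applying (3.6) to constant schedules, with $x_0=R_\varepsilon^ly$, gives (3.7). This formula shows in turn that $Q$ is nonexpansive and fixes $F$ pointwise. ∎

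For polyhedral norms the hypothesis on $R_0$ can be removed, which gives a nonautonomous version of (P).

**Corollary 3.7.** *Suppose that the norm is polyhedral and that Assumption 2.1 holds, except possibly for the convergence of the iterates of $R_0$. Let $p$ be as in (P). Then $(x_{pk})_{k\in\mathbb N}$ converges for every $x_0\in D$ and every schedule tending to $0$.*

*Proof.* By (P) and Proposition 2.4, the family $(R_\varepsilon^p)$ satisfies Assumption 2.1 and the statements of Theorem 3.6. By (2.2), $(x_k)$ lies in a set $C=D\cap B(z_0;\rho)$.

If $\varepsilon\mapsto R_\varepsilon x$ is discontinuous at a point for one $x\in C$, then it is discontinuous there for all nearby $x$. By (O3), this happens at only finitely many points. Lemma 3.4 thus applies to $f(\lambda,x)=R_{\eta/\lambda}x$ for small $\eta$, and it gives
$$
\sum_k\max_{x\in C}\|R_{\varepsilon_k}x-R_{\varepsilon_{k+1}}x\|<+\infty.
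$$
Consequently $\sum_k\|x_{p(k+1)}-R^p_{\varepsilon_{pk}}x_{pk}\|<+\infty$. For large $l$, the tail $(x_{pk})_{k\ge l}$ is therefore uniformly as close as we wish to the process generated from $x_{pl}$ by the operators $R^p_{\varepsilon_{pk}}$. That process converges, so $(x_{pk})$ is a Cauchy sequence. ∎

### 3.4 Identification of the limit in the semialgebraic case

For semialgebraic data, finitely many semigroups describe the iterates at all times.

**Theorem 3.8.** *Suppose that Assumption 2.1 holds with semialgebraic data, that $R_0=\mathrm{Id}$, and that (2.7) holds. There exist rational numbers $0<\alpha_1<\cdots<\alpha_r$ such that, if $S_i$ is the limit semigroup of the scale $\varepsilon^{-\alpha_i}$, then the recursion*
$$
y_i=\lim_{t\to+\infty}S_i(t)y_{i-1}\qquad(1\le i\le r)
$$
*is well defined for every $y_0\in D$, and $Qy_0=y_r$. Moreover, if $k(\varepsilon)\varepsilon^{\alpha_i}\to t\in[0,+\infty[$ and $k(\varepsilon)\varepsilon^{\alpha_l}\to+\infty$ for every $l<i$, then*
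$$
R_\varepsilon^{k(\varepsilon)}y_0\to S_i(t)y_{i-1}.\tag{3.8}
$$

*Proof.* For $x\in D$ and $\delta>0$, set
$$
\sigma_{x,\delta}(\varepsilon)=\min\{\|p-R_\varepsilon p\|\mid p\in D\cap B(x;\delta)\}.
$$
A semialgebraic family has finitely many leading exponents [14, Section 4]. That is, there are rational numbers $\alpha_1<\cdots<\alpha_r$ such that each $\sigma_{x,\delta}$ either vanishes near $0$ or is equivalent to a positive multiple of some $\varepsilon^{\alpha_i}$. These exponents can be taken positive because $R_0=\mathrm{Id}$. Set $D_0=D$ and
$$
D_i=\{x\in D\mid(\forall\delta>0)\ \sigma_{x,\delta}(\varepsilon)=o(\varepsilon^{\alpha_i})\},
$$
so that $D_r=F$.

Consider the scale $\varepsilon^{-\alpha_i}$. If $x\in D_{i-1}$, then $\sigma_{x,\delta}(\varepsilon)=O(\varepsilon^{\alpha_i})$, and (2.3) gives $\limsup_{t\to0}\|G_tx-x\|\le2\delta$ for every $\delta$. Hence $D_{i-1}\subset\overline{\operatorname{dom}}A$. If $G_1x=x$, the points $J^\varepsilon_{\varepsilon^{-\alpha_i}}x$ show that $x\in D_i$. Thus the recursion is well defined and $y_i\in D_i$.

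Given $\delta>0$, choose $\bar t$ such that $\|S_l(\bar t)y_{l-1}-y_l\|\le\delta$ for all $l$. For small $\varepsilon$,
$$
k(\varepsilon)=\sum_{l<i}\lfloor\bar t\varepsilon^{-\alpha_l}\rfloor+k'(\varepsilon),\qquad k'(\varepsilon)\ge0,\quad k'(\varepsilon)\varepsilon^{\alpha_i}\to t.
$$
Applying Lemma 2.3 to the successive blocks, we obtain
$$
\limsup_{\varepsilon\to0}\|R_\varepsilon^{k(\varepsilon)}y_0-S_i(t)y_{i-1}\|\le r\delta,
$$
which proves (3.8). In the same way, after $r$ complete blocks the iterate is within $r\delta+o(1)$ of $y_r$. It stays within $r\delta+o(1)$ of this point because $y_r\in F$. Hence $Qy_0=y_r$. ∎

In other structures, the motion over intervals contained in $\Sigma$ cannot be ignored.

**Example 3.9.** Let $D=[0,1]$ and $R_\varepsilon x=x-\varepsilon x^{1/\varepsilon}$. For any scale $\tau$, we have $G_tx=\min\{x,c\}$, where $c=\lim_{\varepsilon\to0}(\varepsilon\tau(\varepsilon))^{-\varepsilon}$. Every limit semigroup is therefore the identity on its domain. Nevertheless, $Qy=0$ for every $y\in D$.

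## 4 Convergence of under-relaxed cycles

We return to the operators (1.1). The limit cycle issued from $y\in D$ is given by
$$
x_0^\varepsilon=x_m^\varepsilon=\lim_kR_\varepsilon^ky,\qquad x_i^\varepsilon=x_{i-1}^\varepsilon+\varepsilon(T_ix_{i-1}^\varepsilon-x_{i-1}^\varepsilon)\quad(1\le i\le m).
$$

**Theorem 4.1.** *Under Assumption 1.1, the following hold.*

1. *(C2) is equivalent to (2.7).*
2. *(C2) implies (C1). More precisely, it implies that $x_i^\varepsilon\to Qy\in\operatorname{Fix}T$ as $\varepsilon\to0$, for every $y\in D$ and every $i$.*
3. *If the norm is polyhedral, or strictly convex without Euclidean planes, then both (C1) and (C2) are true.*

*Proof.* Since the operators $T_i$ are Lipschitz, we have, as in [2, Lemma 3.1],
$$
R_\varepsilon x=x+m\varepsilon(Tx-x)+O(\varepsilon^2)\tag{4.1}
$$
uniformly on bounded sets. In particular, Assumption 2.1 holds with $R_0=\mathrm{Id}$, and $F\subset\operatorname{Fix}T$.

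1\. Consider a schedule tending to $0$. If $\sum\varepsilon_k<+\infty$, the bounded process (2.1) converges by (4.1). If $\sum\varepsilon_k=+\infty$ and $x_k\to\bar x$, then $(x_{k+1}-x_k)/\varepsilon_k\to m(T\bar x-\bar x)$, which forces $T\bar x=\bar x$. Thus (C2) is equivalent to statement 3 of Theorem 3.6, and hence to (2.7).

2\. By (3.7), $x_m^\varepsilon\to Qy\in F$, and $x_i^\varepsilon-x_m^\varepsilon=O(\varepsilon)$.

3\. Apply Proposition 2.4. ∎

**Remark 4.2.** By (4.1), the limit semigroup of the scale $1/\varepsilon$ is generated by $m(\mathrm{Id}-T)$. Up to a change of time, it is the semigroup used in [2]. The stability condition of [2, Section 3.2] reads $F=\operatorname{Fix}T$, and it makes all slower scales inactive.

The next example shows that slower scales do occur in (1.1), and that neither definability nor the condition on the norm can be omitted from assertion 3.

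**Example 4.3.** Let $U$ be a compact convex set and $D=U\times[-1,1]$. Consider
$$
T_1(u,s)=(f(u,s),0),\qquad T_2(u,s)=(u,-1),\qquad T_3(u,s)=(u,1).
$$
Then
$$
R_\varepsilon(u,s)=\big(u+\varepsilon(f(u,s)-u),\ (1-\varepsilon)^3s+\varepsilon^2\big),
$$
and the last coordinate of every fixed point is $s_\varepsilon=\varepsilon/(3-3\varepsilon+\varepsilon^2)$.

(a) Take $U=[-1,1]$, the $\ell^1$ norm, and $f(u,s)=u+s^2(g(s)-u)/5$, where either $g=0$ or $g(s)=\sin(1/s)$ with $g(0)=0$. Both partial derivatives of $f$ are bounded by $1$, so the operators are nonexpansive. Moreover, $\operatorname{Fix}T=U\times\{0\}$ and $\operatorname{Fix}R_\varepsilon=\{(g(s_\varepsilon),s_\varepsilon)\}$.

If $g=0$, the origin is selected on the scale $\varepsilon^{-3}$, whose limit semigroup is $(u,0)\mapsto(e^{-t/45}u,0)$. If $g(s)=\sin(1/s)$, then $T_1$ is not definable and (C1) fails.

(b) Take for $U$ the closed unit disc of $\mathbb C$, use the Euclidean norm on $\mathbb C\times\mathbb R$, and set
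$$
f(u,s)=\phi(s)u,\qquad\phi(s)=1+\frac{\mathrm is^3-s^4}{16}.
$$
On $[-1,1]$ we have $|\phi(s)|^2+|\phi'(s)|^2\le1-5s^4/256$, so $T_1$ is a nonexpansive self-map of $D$. For $\tau(\varepsilon)=\varepsilon^{-4}$, the last coordinate of $J^\varepsilon_{t\tau(\varepsilon)}(u,s)$ is $s_\varepsilon+O(\varepsilon^3)$. It follows that
$$
G_t(u,s)=\Big(\frac{u}{1-\mathrm it/432},0\Big),\qquad S(t)(u,0)=(e^{\mathrm it/432}u,0).
$$
By Theorem 4.1, (C2) fails for these three polynomial operators.

The polyhedral case covers the operators of dynamic programming.

**Example 4.4.** An order-preserving self-map of $\mathbb R^n$ which commutes with the addition of constants is nonexpansive for the supremum norm. It also induces a nonexpansive map on $\mathbb R^n/\mathbb R(1,\ldots,1)$, equipped with the polyhedral norm $\max_ix_i-\min_ix_i$. Thus Theorem 4.1 applies to definable Shapley operators [5], without discounting or uniqueness assumptions, as soon as (1.2) holds in one of these two spaces.

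Theorem 3.6 also allows other kinds of parameters. For a matrix $(c_{ij})$ and positive probability vectors $\mu$ and $\nu$, Sinkhorn's iteration at temperature $\varepsilon$ is
$$
(R_\varepsilon x)_i=-\varepsilon\log\sum_j\nu_je^{(y_j-c_{ij})/\varepsilon},\quad\text{where}\quad y_j=-\varepsilon\log\sum_l\mu_le^{(x_l-c_{lj})/\varepsilon}.
$$
This family is definable and of the above type. Its ranges are uniformly bounded modulo constants, which gives (1.2) by Brouwer's theorem. Its limit $R_0$ is the double $c$-transform, which is idempotent. Hence the iterates converge modulo constants for every sequence of temperatures decreasing to $0$.

**Remark 4.5.** Condition (2.7) characterizes (C2), but it is only sufficient for (C1). In Example 4.3(b), $\operatorname{Fix}R_\varepsilon=\{(0,s_\varepsilon)\}$ and the cycles converge. Our arguments do not decide whether Assumption 1.1 implies (C1) for every norm.
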